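# Consistency of the $k_n$-nearest neighbor rule under adaptive sampling with unbounded precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *adaptive sampling* model, an adversary chooses each instance after seeing the noisy labels of all earlier ones. Bhattacharjee, Dasgupta and So (2025) proved that the $k_n$-nearest neighbor rule is consistent if the adversary's precision is uniformly limited. We determine how much of this restriction is needed. Let the precision of a round be the log-density of its instance given the past. For the unit cube, we characterize the precision schedules that guarantee consistency, both for continuous and for measurable label distributions. The sufficient conditions hold in every upper doubling space. One consequence is a square-root law: for continuous label distributions, a total precision budget $H_N$ guarantees consistency if and only if $H_N=o(N\sqrt{k_N}+k_N^2)$. Moreover, precision only has to be limited given the history up to $o(k_n)$ rounds ago, and this order of lag cannot be increased.

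## 1 Introduction

This paper concerns online prediction of noisy binary labels by the $k_n$-nearest neighbor rule. Let $(\mathcal X,\rho)$ be a separable metric space with a Borel probability measure $\nu$, and let $\eta:\mathcal X\to[0,1]$ be measurable. In round $n=1,2,\ldots$,

- an instance $X_n$ is drawn from a probability kernel that may depend on the whole history,
- the learner announces $\hat Y_n\in\{0,1\}$,
- a fresh label $Y_n\sim\mathrm{Ber}(\eta(X_n))$ is made public.

Let $Q_n\subset[n-1]$ index the $k_n$ instances nearest to $X_n$, with ties going to the earlier index. The rule predicts
$$\hat Y_n=\mathbb 1\{\hat\eta_n\ge 1/2\},\qquad\text{where}\quad\hat\eta_n=\frac1{k_n}\sum_{i\in Q_n}Y_i .$$
We always assume that $k_n\to\infty$ and $k_n=o(n)$, and we ignore the finitely many rounds with $k_n\ge n$. With $Y_n^*=\mathbb 1\{\eta(X_n)\ge1/2\}$, the rule is *consistent* if
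$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Big(\mathbb 1\{\hat Y_n\ne Y_n\}-\mathbb 1\{Y_n^*\ne Y_n\}\Big)\le0\qquad\text{a.s.}\tag{1}$$

**Notation.** The first $n$ labeled instances generate $\mathcal F_n$, which is trivial for $n\le0$. Balls $B(x,r)$ are closed. A set $T$ of rounds has upper density $\bar d(T)=\limsup_N|T\cap[N]|/N$, and it is *negligible* if $\bar d(T)=0$.

### 1.1 Consistency of $k_n$-nearest neighbor under uniform domination

A process is *uniformly dominated* at rate $\varepsilon(\delta)$, where $\varepsilon(\delta)\to0$ as $\delta\to0$, if $\nu(A)<\delta$ implies $\Pr(X_n\in A\mid\mathcal F_{n-1})\le\varepsilon(\delta)$ for all $n$. For such processes, Bhattacharjee et al. (2025) prove (1) in two cases:

- $\eta$ is continuous and $k_n=\omega\big(\log(1/\varepsilon^{-1}(n^{-1-c}))\big)$ for some $c>0$ (their Theorem 2).
- $\eta$ is measurable, the space is upper doubling, and $k_n$ is a regular sequence between $\omega(\log n)$ and $o(n/\log n)$ (their Theorem 5).

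They also show that an unrestricted adversary defeats the rule.

Many processes lie between these extremes. If adversarial instances are perturbed by noise whose scale tends to zero, there need not be a single rate $\varepsilon(\delta)$ that works for all rounds. If $X_n$ is a sliding window over a time series, all but one of its coordinates are fixed by the past, so its conditional law is singular. We extend both theorems into this territory and locate the point at which consistency is lost.

### 1.2 Main results

We measure precision round by round, and we allow the conditioning to omit the recent past.

**Definition 1** (Precision). Let $(m_n)_n$ be a non-decreasing sequence of positive integers, called *lags*. Let $f_n$ be the $\nu$-density of the law of $X_n$ given $\mathcal F_{n-m_n}$, set to $\infty$ on a $\nu$-null set carrying the singular part. The process has *precision* $(b_n)_n$ if $b_n\in[0,\infty]$ is determined by $\mathcal F_{n-1}$ and $X_n$, and $f_n(X_n)\le e^{b_n}$ almost surely. A deterministic sequence $(b_n)_n$ is a *schedule*.

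Except in Proposition 12, lags satisfy $m_n=o(k_n)$ and $m_n=O(n/\log n)$. The usual setting is $m_n=1$. We use the definition only through the bound
$$\Pr\big(X_n\in A,\ b_n\le b\mid\mathcal F_{n-m_n}\big)\le e^b\,\nu(A),\tag{2}$$
valid for constant $b$ and $\mathcal F_{n-m_n}$-measurable random sets $A$.

Precision has two uses for an adversary. Rounds with precision of order $k_n$ can arrange noise into a misleading pattern. Later rounds with precision $b$ can then exploit each point of the pattern about $1+b$ times. The next definition accounts for both.

**Definition 2** (Leverage). Let $I\subset[N]$ be a set of *leaders*. Its *leverage* $\Lambda_N[I]$ is the largest total size of disjoint groups of rounds $G_i\subset(i,N]$, for $i\in I$, such that
$$|G_i|\le1+b_n\qquad\text{for every }n\in G_i .$$
A round $i\le N$ is *$\theta$-sharp at horizon $N$* if $b_i>\theta k_N$. Let $S_N(\theta)$ be the number of these rounds. Let $\Lambda_N(\theta)$ be the leverage of those that remain after the first $\lfloor\theta k_N\rfloor$ are removed.

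Leverage is monotone in $I$. For every $B\ge0$,
$$|I|-1\ \le\ \Lambda_N[I]\ \le\ (1+B)|I|+\#\{n\le N:b_n>B\}.\tag{3}$$
For the lower bound, let each leader lead the next one. For the upper bound, note that every member of a group larger than $1+B$ has $b_n>B$.

**Definition 3** (Confined, tight). The process is *confined* if, whenever open sets $U_j$ increase to $\mathcal X$, we have $\bar d\{n:X_n\notin U_j\}\to0$ almost surely. The precision is *tight* if $\bar d\{n:b_n>B\}\to0$ almost surely as $B\to\infty$.

Every process in a compact space is confined. Our first theorem needs no geometric assumption.

**Theorem 4** (Consistency in separable spaces). *Let $\eta$ be continuous and $k_n=\omega(\log n)$. If the process is confined and $S_N(\theta)=o(k_N)$ almost surely for every $\theta>0$, then the rule is consistent.*

**Definition 5** (Upper doubling, steady). The space is *upper doubling* if there are $c,d>0$ such that, for all $x$ and $0<r\le R$, we have $\nu(B(x,r))\le cr^d$ and $B(x,R)$ is covered by $c(R/r)^d$ balls of radius $r$. The sequence $(k_n)_n$ is *steady* if it is non-decreasing and $k_{2n}\le\kappa k_n$ for a constant $\kappa$.

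These notions include the upper doubling spaces and regular sequences of Bhattacharjee et al. They also include $\mathbb R^d$ with any norm and any $\nu$ of bounded density.

**Theorem 6** (Consistency in upper doubling spaces). *Let the space be upper doubling and $(k_n)_n$ be steady.*

*(a) If the process is confined and $\Lambda_N(\theta)=o(N)$ almost surely for every $\theta>0$, then the rule is consistent for every continuous $\eta$.*

*(b) If the precision is tight, then the rule is consistent for every measurable $\eta$.*

Theorems 4 and 6(b) contain the two theorems recalled above (Proposition B.1). Part (b) also covers sliding windows $X_n=(W_n,\dots,W_{n+d-1})$, where each $W_n\in[0,1]$ has conditional density at most $L$ given everything before it. For $d\geq 2$, this process has infinite precision at lag one, but precision $d\log L$ at lag $d$.

Our main result is that both conditions of Theorem 6 are exact.

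**Theorem 7** (Characterization). *Let $\mathcal X=[0,1]^d$ with the Euclidean metric and Lebesgue measure. Let $(k_n)_n$ be steady, and let $(b_n)_n$ be any schedule. The rule is consistent on all processes with precision $(b_n)_n$*

*(a) for all continuous $\eta$ if and only if $\Lambda_N(\theta)=o(N)$ for every $\theta>0$;*

*(b) for all measurable $\eta$ if and only if $(b_n)_n$ is tight.*

**Corollary 8** (Thresholds). *In the setting of Theorem 7, consider consistency for all continuous $\eta$.*

*(a) A non-decreasing schedule guarantees it if and only if $b_n=o(k_n)$.*

*(b) Let $(H_N)_N$ be finite, non-negative and non-decreasing. The constraint $\sum_{n\le N}b_n\le H_N$ for all $N$, on a possibly random precision, guarantees it if and only if*
$$H_N=o\big(N\sqrt{k_N}+k_N^2\big).$$

For example, take $k_n=\lceil\sqrt n\rceil$. Conditional densities of size $\exp(o(n^{1/2}))$ are harmless. If only the average log-density is limited, the critical order drops to $n^{1/4}$.

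Theorem 7 characterizes classes of processes defined by precision; an individual process outside these classes may still be benign. We prove necessity only on cubes, and we do not claim that Theorem 4 is exact.

### 1.3 Related work

The i.i.d. theory goes back to Cover and Hart (1967) and Stone (1977). Pestov (2026) completed the description of the Polish metric spaces in which the rule is universally consistent for i.i.d. data. Kulkarni and Posner (1995) allow arbitrary instance sequences that do not react to label noise. Uniform domination was introduced by Dasgupta and So (2024) for the noiseless 1-nearest neighbor rule.

For VC classes, Haghtalab et al. (2024) obtain regret with logarithmic dependence on the density bound. Blanchard et al. (2026) consider adversaries that choose from one fixed family of distributions, and show that all VC classes are learnable exactly when the family is uniformly dominated. Our constraint changes over time, and our question concerns one fixed non-parametric rule.

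The closest work is Bhattacharjee et al. (2025). We take from it the split into statistical and geometric convergence, the comparison with an independent test point, the reduction by Lusin's theorem, and binary search on noise. We also adapt its sandwiching covers, a form of the bracketing used by Haghtalab et al. (2020). Its concentration bound already points to the scale $k_n$ in Corollary 8(a). Counting nearest neighbor events scale by scale is due to Dasgupta and So (2024). Reusing a misleading point by approaching it geometrically appears in Blanchard (2022). The new ingredients are leverage, the matching upper and lower bounds in terms of it, and the treatment of lags.

## 2 Learning against an adversary with growing precision

We begin with a finite-precision version of binary search on noise.

**Example 9** (Sorting noise). *Start with an open interval $J$ and repeat the following step $u$ times. Draw an instance uniformly from $M^d$, where $M$ is the open middle third of $J$. Replace $J$ by its left third if the label is $0$, and by its right third otherwise. In the end, each instance labeled $0$ exceeds each instance labeled $1$ in every coordinate. Every interval $M$ is at least $3^{-u}$ times as long as the initial interval.*

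Here is an informal account of the square-root law. Sorting a cluster of about $k$ points costs about $k^2$ in total precision. A query on the correct side of the cluster sees its zeros first and is misled. After about $k$ queries, the queries themselves hide the cluster. The adversary then moves four times closer and starts again. With $D$ such moves, it forces about $kD$ mistakes at precision about $D$ each. The cost per mistake is $k/D+D$, which is smallest at $D=\sqrt k$.

Appendix A proves the following three statements. In each, $(k_n)_n$ is steady and $\nu$ is Lebesgue measure.

**Proposition 10** (Linear leverage). *If a schedule has $\Lambda_N(\theta)\ne o(N)$ for some $\theta>0$, then the rule is inconsistent for some constant $\eta$ and some process on $[0,1]^d$ with this precision at lag one.*

**Proposition 11** (Failure of tightness). *If a schedule is not tight, then the rule is inconsistent for some measurable $\eta$ and some process on $[0,1]^d$ with this precision at lag one.*

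**Proposition 12** (Long lags). *If $m_n\ne o(k_n)$, then the rule is inconsistent for some constant $\eta$ and some process on $[0,1]$ with precision zero at lags $(m_n)_n$.*

A deterministic density bound at lag one holds at every lag, by the tower property. So Theorem 7 follows from Theorem 6 and Propositions 10 and 11.

## 3 Online conditional mean estimation at high precision

We handle lags by splitting time into residue classes, as Hoeffding (1963) did for $m$-dependent sums. It is enough to work at dyadic horizons, because
$$\bar d(T)\le4\limsup_{N=2^j\to\infty}\frac{|T\cap(N/2,N]|}{N}.\tag{4}$$

**Lemma 13** (Law of large numbers with lags). *Let $Z_{n,N}\in[0,1]$ be $\mathcal F_n$-measurable. Almost surely, as $N\to\infty$ along powers of two,*
$$\Delta_N:=\sum_{n\le N}\big(Z_{n,N}-\mathbb E[Z_{n,N}\mid\mathcal F_{n-m_n}]\big)=o(N).$$

*Proof.* Let $m=m_N\le N$. The terms in one residue class modulo $m$ are at most $2N/m$ martingale differences bounded by one. Their sum has moment generating function at most $e^{\lambda^2N/m}$. By convexity, $\mathbb Ee^{\lambda\Delta_N/m}\le e^{\lambda^2N/m}$. Taking $\lambda=\pm\epsilon/2$ gives $\Pr(|\Delta_N|>\epsilon N)\le2e^{-\epsilon^2N/(4m)}$. This is summable over powers of two, since $m_N=O(N/\log N)$. ∎

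### 3.1 Concentration for nearest neighbor queries

We build the sandwiching sets in space and time together, which also takes care of distance ties. Given $x$, the *key* of a pair $(z,i)$ is $(\rho(x,z),i)$, and keys are ordered lexicographically. Let $\pi$ be the product of $\nu$ and counting measure.

**Lemma 14** (Cells). *Let $\Omega=B(x,R)\times[n]$ and $w>0$. Then $\Omega$ splits into at most $1+\pi(\Omega)/w$ cells $C_0,C_1,\ldots$, in increasing order of keys. Each cell has a core $C_j'\subset C_j$ with $\pi(C'_j)\le w$, such that all pairs in $C_j\setminus C_j'$ have the same key.*

*Proof.* Let $u(p)$ be the mass of the pairs with key less than that of $p$. Let $u^+(p)$ also count the pairs with equal key. Define
$$C_j=\{p:jw\le u(p)<(j+1)w\},\qquad C_j'=\{p\in C_j:u^+(p)\le(j+1)w\}.$$
If $p$ has a smaller key than $q$, then $u^+(p)\le u(q)$. So at most one key satisfies $u<(j+1)w<u^+$. For $p,q\in C'_j$, the pairs with keys from that of $p$ up to that of $q$ have mass $u^+(q)-u(p)\le w$. An increasing sequence of such sets covers $C_j'$, so $\pi(C_j')\le w$. ∎

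Let $Q_n'(x)$ index the $k_n$ nearest neighbors of $x$ among the first $n-m_n$ instances.

**Lemma 15** (Concentration outside a small set). *Fix $t\in(0,1]$ and $\theta=t^2/8$. Assume one of the following:*

*(i) $k_n=\omega(\log n)$, and $R_n=\infty$;*

*(ii) the space is upper doubling, and $R_n=(k_n^2/n)^{1/d}$.*

*There are $\mathcal F_{n-m_n}$-measurable random sets $D_n$ such that, almost surely, $\nu(D_n)\le2e^{-2\theta k_n}$ for all large $n$. If $x\notin D_n$ and the instances indexed by $Q_n'(x)$ lie in $B(x,R_n)$, then*
$$\Big|\sum_{i\in Q_n'(x)}\big(Y_i-\eta(X_i)\big)\mathbb 1\{b_i\le\theta k_n\}\Big|\le2tk_n+1.$$

*Proof.* Take $n$ large and drop it from $k_n,m_n,R_n$. Let $\xi_i$ be the summand above. Call $(X_i,i)$ a *data pair*, and call it *coarse* if $b_i\le\theta k$.

Apply Lemma 14 to $B(x,R)\times[n-m]$ with $w=e^{-2\theta k}$. This set has mass at most $n$ in case (i) and $ck^2$ in case (ii), hence at most $e^{\theta k}$. So there are at most $J=2e^{3\theta k}$ cells. Define two sets of points:

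- $x\in D^1$ if some prefix $C_0\cup\dots\cup C_{j-1}$ holds at most $k$ data pairs, and their $\xi_i$ sum to more than $tk$ in absolute value.
- $x\in D^2$ if some core holds more than $tk$ coarse data pairs.

Let $D_n=D^1\cup D^2$. Neighbors lying in $B(x,R)$ consist of all data pairs in a prefix and some of those in the next cell. At most one of the latter lies outside the core. This proves the displayed inequality.

Call $x_1,\dots,x_p$ *separated* if their pairwise distances exceed $2R$; this is vacuous for $p=1$. We claim that, for fixed separated points and $D\in\{D^1,D^2\}$,
$$\Pr(x_1,\dots,x_p\in D)\le\big(2Je^{-16\theta k}\big)^p=\big(4e^{-13\theta k}\big)^p.\tag{5}$$

For $D^1$, fix a prefix and a sign for each point, in one of at most $(2J)^p$ ways. The prefixes are disjoint. Let $\sigma_i$ be the sign of the prefix containing $(X_i,i)$, or zero if there is none. Both $\sigma_i$ and $b_i$ are determined before $Y_i$ is drawn, so Hoeffding's lemma gives
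$$\mathbb E\exp\sum_i\big(4t\sigma_i\xi_i-2t^2|\sigma_i|\big)\le1.$$
Thus the event that $\sum\sigma_i\xi_i>ptk$ and $\sum|\sigma_i|\le pk$ has probability at most $e^{-2t^2pk}=e^{-16\theta pk}$.

For $D^2$, fix a core for each point, in one of at most $J^p$ ways. Let $A_i$ be the section at time $i$ of their union, so that $\sum_i\nu(A_i)\le pw$. Put $Z_i=\mathbb 1\{X_i\in A_i,\,b_i\le\theta k\}$. By (2) and $m_i\le m$, we have $\mathbb E[Z_i\mid\mathcal F_{i-m}]\le e^{\theta k}\nu(A_i)$. Within one residue class modulo $m$, successive conditioning gives
$$\mathbb E\exp\Big(\theta k\sum_{i\equiv r}Z_i\Big)\le\prod_{i\equiv r}\big(1+e^{2\theta k}\nu(A_i)\big)\le e^p .$$
By convexity, $\mathbb E\exp(\theta k\sum_iZ_i/m)\le e^p$. Since $k/m\to\infty$,
$$\Pr\Big(\sum_iZ_i>ptk\Big)\le e^{p-p\theta tk^2/m}\le e^{-16\theta pk}.$$
This proves (5).

Now set $a=e^{-2\theta k}$ and $p=\lceil\log n/(4\theta k)\rceil$. If $p\ge2$, then we are in case (ii), with $k=O(\log n)$ and $a>n^{-1/2}$. Any $p-1$ balls of radius $2R$ then have total mass $O(\log^3n/n)\le a/2$. So, for either range of $p$, if $\nu(D)\ge a$, the separated $p$-tuples in $D$ have $\nu^{\otimes p}$-mass at least $(a/2)^p$. By (5), Fubini's theorem and Markov's inequality,
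$$\Pr\big(\nu(D)\ge a\big)\le\big(8e^{-11\theta k}\big)^p\le e^{-8\theta kp}\le n^{-2}.$$
The Borel–Cantelli lemma finishes the proof. ∎

## 4 Consistency for continuous $\eta$ in separable spaces

Let $\bar\eta_n=k_n^{-1}\sum_{i\in Q_n}\eta(X_i)$. Given $\mathcal F_{n-1}$ and $X_n$, the $n$th term in (1) has mean
$$|2\eta(X_n)-1|\,\mathbb 1\{\hat Y_n\ne Y_n^*\}\le2|\hat\eta_n-\eta(X_n)|.\tag{6}$$
By the martingale law of large numbers, consistency follows if, for each $t>0$, almost surely:

- **(S)** the rounds with $|\hat\eta_n-\bar\eta_n|>t$ are negligible;
- **(G)** the rounds with $|\bar\eta_n-\eta(X_n)|>t$ are negligible.

*Proof of Theorem 4.* Proposition 18 below gives (G). For (S), apply Proposition 17, where $V_n\le S_n(\theta)=o(k_n)$. It remains to show that $T=\{n:b_n>\theta k_n\}$ is negligible.

Almost surely, there is $C<\infty$ with $S_n(\theta/2)\le Ck_n$ for all $n$. Consider the rounds in $T\cap[N]$ with $2^j\le k_n<2^{j+1}$, and let $n^*$ be the last of them. All are $\theta/2$-sharp at horizon $n^*$, so there are at most $C2^{j+1}$ of them. Summing over $j$ gives $|T\cap[N]|\le4C\max_{n\le N}k_n=o(N)$. ∎

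### 4.1 Statistical convergence

Let $r_n$ be the largest distance from $X_n$ to an instance indexed by $Q_n'(X_n)$, with $r_n=\infty$ if $n-m_n<k_n$. Every neighbor indexed by $Q_n$ is within distance $r_n$ of $X_n$.

**Lemma 16** (Packing). *Let $(k_n)_n$ be non-decreasing and $m_N\le k_N$. If $U$ has diameter at most $r$, then at most $2k_N$ rounds $n\le N$ have $X_n\in U$ and $r_n>r$.*

*Proof.* If $X_n\in U$ follows $2k_N$ earlier visits to $U$, then at least $k_N$ of these occurred by time $n-m_n$. Hence $r_n\le r$. ∎

**Proposition 17** (Statistical convergence). *Suppose that $k_n=\omega(\log n)$. Alternatively, suppose that the space is upper doubling, $(k_n)_n$ is steady and the process is confined. Fix $t\in(0,1]$ and $\theta=t^2/8$, and let $V_n=\#\{i\in Q_n:b_i>\theta k_n\}$. Almost surely, the rounds with*
$$b_n\le\theta k_n\qquad\text{and}\qquad|\hat\eta_n-\bar\eta_n|>3t+V_n/k_n$$
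*are negligible.*

*Proof.* Take $D_n$ and $R_n$ from Lemma 15. The sets $Q_n$ and $Q'_n(X_n)$ differ in at most $2m_n$ indices. So if $X_n\notin D_n$ and $r_n\le R_n$, then for large $n$,
$$k_n|\hat\eta_n-\bar\eta_n|\le2tk_n+1+2m_n+V_n\le3tk_n+V_n.$$
By (2), the event $\{X_n\in D_n,\ b_n\le\theta k_n\}$ eventually has probability at most $2e^{-\theta k_n}$ given $\mathcal F_{n-m_n}$. By Lemma 13, it occurs in a negligible set of rounds.

It remains to handle $r_n>R_n$ in the upper doubling case. For dyadic $N$ and $n\in(N/2,N]$, we have $R_n\ge r:=(k_N^2/(\kappa^2N))^{1/d}$. A fixed ball $K$ is covered by $O(1+r^{-d})$ sets of diameter at most $r$. By Lemma 16, only $O(k_N+N/k_N)=o(N)$ of these rounds have $X_n\in K$ and $r_n>R_n$. Apply (4), let $K$ grow, and use confinement. ∎

### 4.2 Geometric convergence

The next argument is that of Bhattacharjee et al. (2025, Proposition 18), which only needs confinement.

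**Proposition 18** (Geometric convergence). *If the process is confined and $\eta$ is continuous, then (G) holds.*

*Proof.* Cover $\mathcal X$ by countably many open balls $U_j$, with centers $z_j$ and radii $s_j$, such that $\eta$ varies by at most $t$ on $B(z_j,3s_j)$. If $X_n\in U_j$ and $U_j$ already holds $k_n$ instances, then all neighbors lie in $B(z_j,3s_j)$, and $|\bar\eta_n-\eta(X_n)|\le t$. So each $U_j$ accounts for at most $\max_{n\le N}k_n=o(N)$ violations up to time $N$. The violations therefore have upper density at most $\bar d\{n:X_n\notin U_1\cup\dots\cup U_j\}$, which tends to zero with $j$. ∎

## 5 Consistency on upper doubling spaces

Under the hypotheses of Theorem 6, there can be far more than $k_N$ sharp rounds, and they can fill entire neighborhoods. We show that leverage bounds how often this happens. The same bound applies to any other set of marked rounds.

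**Lemma 19** (Leverage bounds influence). *Let the space be upper doubling and $(k_n)_n$ be steady. For every ball $K$ and all $t,\epsilon>0$, there is a constant $C$ with the following property. Let $I_N\subset[N]$ be random sets with $\{i\in I_N\}\in\mathcal F_i$. Let $I_N^-$ be $I_N$ without its first $\lfloor tk_N/(6\kappa)\rfloor$ elements. Almost surely, for all large dyadic $N$,*
$$\#\big\{n\in(N/2,N]:X_n\in K,\ |Q_n\cap I_N|\ge tk_n\big\}\le\epsilon N+C\Lambda_N[I_N^-].$$

*Proof.* Write $k=k_N$, $m=m_N$, $I=I_N$ and $a=tk/(3\kappa)$. Take $N$ so large that $m\le\min\{a,k\}$. Call the rounds in $I$ *marked*, and those counted on the left *influenced*. Since $k_n\ge k/\kappa$, an influenced round $n$ has at least $2a$ neighbors in $I\cap[n-m]$. Say that $n$ is in *phase* $\ell$ if $2^\ell\le|I\cap[n-m]|<2^{\ell+1}$.

*Step 1: instances rarely come closer to the marked points than their precision allows.* For $\delta\in(0,1)$ and integers $h\ge1$, define
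$$r_{\ell,h}=\big(\delta k2^{-\ell}e^{-2h}\big)^{1/d}.$$
Put $h_n=\lfloor1+b_n\rfloor$. Call a round $n$ in phase $\ell$ *crowded* if $h_n<\infty$ and at least $a$ instances indexed by $I\cap[n-m]$ lie within distance $r_{\ell,h_n}$ of $X_n$.

By Markov's inequality, the points with at least $a$ such instances within distance $r_{\ell,h}$ have mass at most $2^{\ell+1}c\,r_{\ell,h}^d/a$. This set and the phase are $\mathcal F_{n-m}$-measurable. So by (2),
$$\Pr(n\text{ is crowded}\mid\mathcal F_{n-m_n})\le\sum_{h\ge1}e^h\cdot\frac{2c\delta ke^{-2h}}{a}\le\frac{6c\kappa\delta}{t}.$$
Choose $\delta$ to make this at most $\epsilon/2$. By Lemma 13, there are eventually at most $\epsilon N$ crowded rounds.

*Step 2: counting the other rounds.* Let $T_\ell$ be the set of influenced, uncrowded rounds in phase $\ell$. If it is nonempty, then $2^\ell>a$, and so $k=O(2^\ell)$. We claim that
$$\#\{n\in T_\ell:h_n\le h\}\le C_12^\ell h\qquad\text{for all integers }h\ge0.\tag{7}$$
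Here $C_1\ge1$ and all implicit constants depend only on $K,t,\epsilon,\kappa,c,d$.

The case $h=0$ is trivial. For $h\geq1$, let $R=(k2^{-\ell})^{1/d}$. Covering $K$ and applying Lemma 16 shows that $O(k(1+R^{-d}))=O(2^\ell)$ rounds of $T_\ell$ have $r_n>R$. Every other round counted in (7) has at least $a$ neighbors that are among the first $2^{\ell+1}$ marked instances and lie at distances in $(r_{\ell,h},R]$.

This range is covered by $O(h)$ intervals $(r,2r]$. A fixed $X_i$ is a neighbor at distance in $(r,2r]$ in only $O(k)$ rounds: cover $B(X_i,2r)$ by $O(1)$ sets of diameter at most $r$ and apply Lemma 16. By double counting, there are $O(2^{\ell}kh/a)=O(2^\ell h)$ such rounds. This proves (7).

*Step 3: forming groups.* For nonempty $T_\ell$, apply (7) with $h=\lfloor|T_\ell|/(2C_12^\ell)\rfloor$. At least half of $T_\ell$ then has $1+b_n\ge h+1$.

The marked rounds whose rank in $I$ lies in $(2^{\ell-1},2^\ell]$ precede all of $T_\ell$. They belong to $I_N^-$, since $2^{\ell-1}>a/2$. Each can lead up to $h+1$ rounds from that half, and $2^{\ell-1}(h+1)\ge|T_\ell|/(4C_1)$. So at least $|T_\ell|/(4C_1)$ rounds can be placed in groups. Different phases use different leaders and different members. Hence $\sum_\ell|T_\ell|\le4C_1\Lambda_N[I_N^-]$. ∎

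*Proof of Theorem 6.* (a) Fix $t\in(0,1]$ and $\theta=t^2/8$. Let $I_N$ be the set of $\theta/\kappa$-sharp rounds at horizon $N$. For dyadic $N$ and $n\in(N/2,N]$, every $i\le n$ with $b_i>\theta k_n$ lies in $I_N$. By (3),
$$|I_N|\le\Lambda_N(\theta/\kappa)+1+\theta k_N=o(N).$$
So the rounds with $b_n>\theta k_n$ are negligible.

Also, $V_n\le|Q_n\cap I_N|$. Since $\theta\le t/6$, we have $\Lambda_N[I_N^-]\le\Lambda_N(\theta/\kappa)=o(N)$. Lemma 19, (4) and confinement show that the rounds with $V_n\ge tk_n$ are negligible. Proposition 17 now gives (S), without using continuity of $\eta$. Proposition 18 gives (G).

(b) For a fixed set $A$ and a constant $B$, (2) and Lemma 13 give
$$\bar d\{n:X_n\in A\}\le2e^B\nu(A)+\bar d\{n:b_n>B\}\qquad\text{a.s.}\tag{8}$$
Thus tightness implies confinement. Since $k_N\to\infty$, it also implies $S_N(\theta)=o(N)$, and then $\Lambda_N(\theta)=o(N)$ by (3). So (S) holds by the proof of (a).

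For (G), the theorems of Lusin and Tietze give continuous $\eta_j:\mathcal X\to[0,1]$ with $\nu\{\eta\ne\eta_j\}\le1/j$. Let $I^j=\{i:\eta(X_i)\ne\eta_j(X_i)\}$. By (8), (3) and tightness, almost surely as $j\to\infty$,
$$\bar d(I^j)\to0\qquad\text{and}\qquad\lambda_j:=\limsup_N\frac{\Lambda_N[I^j\cap[N]]}{N}\to0.$$
Apply Proposition 18 to $\eta_j$. Outside a negligible set of rounds, $|\bar\eta_n-\eta(X_n)|>2t$ requires $n\in I^j$ or $|Q_n\cap I^j|\ge tk_n$. By Lemma 19 and (4),
$$\bar d\{n:|\bar\eta_n-\eta(X_n)|>2t\}\le\bar d(I^j)+\bar d\{n:X_n\notin K\}+4(\epsilon+C\lambda_j).$$
The constant $C$ does not depend on $j$. Let $j\to\infty$, then $\epsilon\to0$, and finally let $K$ grow. ∎

## A Proofs for Section 2

Suppose that $\eta>1/2$ is constant. Then the labels are i.i.d. and independent of the adversary's private randomness. To prove inconsistency, it suffices to find $c_0>0$ such that
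$$\mathbb E\,\#\{n\le N:\hat Y_n=0\}\ge c_0N\quad\text{for infinitely many }N.\tag{9}$$
Indeed, by the reverse Fatou lemma, these rounds then have positive upper density with positive probability. By (6) and the martingale law of large numbers, (1) fails.

### A.1 A single attack

**Lemma A.1.** *Fix $d$ and $\beta\in(0,1/15]$, and let $\eta\equiv(1+\beta)/2$ on $[0,1]^d$. There are constants $g_0,D_0\ge1$ such that the following holds. Let $g,k,s,D,N$ be integers with*
$$g\ge g_0,\qquad15g\le k\le2g/\beta,\qquad s\ge60g,\qquad D\ge D_0+\log(N/s).$$
*Let $P,E\subset[N]$ satisfy $|P|=s$, $|E|=sD$ and $\max P<\min E$, with $k\le k_n\le k+g$ for $n\in E$. After any history before $\min P$, there is a strategy for the rounds from $\min P$ to $\max E$ such that:*

- *its conditional densities are at most $e^{3dD+33dg}$ in $P$ and $e^{3dD}$ in $E$, and are uniform in all other rounds;*
- *the expected number of $n\in E$ with $\hat Y_n=0$ is at least $sD/240$.*

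*Proof.* *Sites.* Divide the cube into $\lceil(8N/g)^{1/d}\rceil^d$ equal subcubes. Their volume $\lambda$ lies between $2^{-d}g/(8N)$ and $g/(8N)$. At most $2N/g$ of them already hold more than $g/2$ instances. Among the others, select $J=\lfloor s/(60g)\rfloor\le N/g$ *sites*. Then $J\ge s/(120g)$ and $J\lambda\ge s/(960\cdot2^dN)$.

Give each site local coordinates $(-d,d)^d$. For $j\ge1$, its *level* $j$ is the cube $(4^{-j},2\cdot4^{-j})^d$. Each site has two lists of tasks:

- The first list runs $30g$ steps of Example 9 in level $D+2$. These points form the *cluster*.
- The second list draws $k-15g$ uniform *padding* points from level $D+1$. It then draws $g$ uniform *probes* from each of the levels $1,2,\ldots,D$, in that order.

In each round of $P$, pick a site uniformly at random and perform the next task on its first list. In each round of $E$, do the same with the second list. If the list is exhausted, and in all other rounds, draw uniformly from $[0,1]^d$. Call these uniform draws, together with the pre-existing instances, *strays*.

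*Densities.* Condition on the history and all past site choices. The sites are disjoint and each is picked with probability $1/J$. So in a round of $E$, the density is at most
$$1+\frac{(2d\cdot4^{D+2})^d}{J\lambda}\le C_d\,\frac Ns\,4^{dD}\le e^{3dD},$$
provided that $D_0\ge\log C_d$. In a round of $P$, there is an additional factor $3^{30dg}\le e^{33dg}$. Averaging over the site choices preserves these bounds.

*Good sites.* Call a site *good* if:

1. both of its lists are completed;
2. it holds at most $g$ strays by time $\max E$;
3. at most $17g$ cluster points and at most $(k-15g)/2+2g$ padding points have label $1$.

Take $D_0\ge2/\beta$, so that the lists have lengths $30g$ and at most $2Dg$. The numbers of times a site is picked in $P$ and in $E$ are binomial, with means at least $60g$ and $60Dg$. The thresholds in item 3 exceed the corresponding means by at least $g$. By Chebyshev's inequality, items 1 and 3 hold with probability $1-O(1/(\beta g))$.

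The expected number of new strays in a site is at most $N\lambda\le g/8$. So item 2 fails with probability at most $1/4$. For large $g_0$, each site is good with probability at least $1/2$.

*Every probe at a good site is predicted $0$.* Let $x$ be a probe in level $j$. The cluster and padding comprise $k+15g\ge k_n$ points, all at distance less than $|x|$ from $x$. The open ball of radius $|x|$ around $x$ stays inside the site, since $2|x|<\sqrt d$. It misses the levels before $j$, whose points exceed $2x$ in every coordinate. So apart from cluster and padding points, the neighbors include only strays and earlier probes of level $j$. There are at most $2g$ of these.

By coordinatewise comparison, the padding is nearer to $x$ than the cluster, and the cluster's zeros are nearer than its ones. Thus at most $k_n-(k-15g)\le16g$ cluster points are neighbors. The cluster has at least $13g$ zeros, so at most $3g$ of these neighbors have label $1$. In total, the number of ones among the neighbors is at most
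$$\frac{k-15g}{2}+2g+3g+2g<\frac{k_n}{2}.$$
Each good site therefore yields $Dg$ predictions of $0$, and $JDg/2\ge sD/240$. ∎

### A.2 Proof of Proposition 10

Suppose that $\Lambda_N(\theta)\ge\epsilon N$ along an infinite sequence of horizons. Write $S_N=S_N(\theta)$, and let "sharp" mean $\theta$-sharp at horizon $N$. For each large horizon, we force $\Omega(N)$ expected predictions of $0$ by time $N$.

*Step 1: we may assume that $S_N=o(N)$.* Otherwise, pass to a subsequence with $S_N\ge\sigma N$ for some $\sigma>0$. At horizon $N$, keep the first $\lfloor\theta k_N\rfloor+\lceil N/(\theta k_N)\rceil=o(N)$ sharp rounds, and lower the precision of the other sharp rounds to $\theta k_N$. This only restricts the adversary. There remain $\lceil N/(\theta k_N)\rceil$ leaders, and each can lead $\lceil\theta k_N\rceil$ lowered rounds. So all lowered rounds can be grouped, and the leverage is still at least $\sigma N/2$. Rename $\sigma/2$ as $\epsilon$.

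*Step 2: making $k_n$ nearly constant.* Fix groups of total size at least $\epsilon N$. At least $\epsilon N/2$ of their members exceed $\epsilon N/2$. By steadiness, these have $k_n\ge k_N/\kappa'$ for a constant $\kappa'\ge1$. Set
$$\beta=\min\Big\{\frac1{15\kappa'},\frac{\theta}{300d}\Big\},\qquad\eta\equiv\frac{1+\beta}2,\qquad g=\lfloor\beta k_N\rfloor .$$
For large $N$, at most $2/\beta$ intervals of length $g$ cover $[0,k_N]$. So there is a set $T$ of at least $\epsilon\beta N/4$ group members on which $k\le k_n\le k+g$, where $k=\min_{n\in T}k_n$ satisfies $15g\le k\le2g/\beta$.

*Step 3: phases.* For each power of two $s$, let $T_s$ consist of the rounds of $T$ preceded by at least $2s$ and fewer than $4s$ sharp rounds. Every group member is preceded by more than $\theta k_N$ sharp rounds. So these sets partition $T$, and a nonempty $T_s$ has
$$60g\le\theta k_N/4<s\le S_N.$$
Put $h=|T_s|/(8s)$ and $D=\lfloor h/(4d)\rfloor$. The members of $T_s$ belong to fewer than $4s$ groups, so at most $4sh$ of them lie in groups of size at most $h$. Therefore
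$$\#\{n\in T_s:b_n>h-1\}\ge4sh.\tag{10}$$

Call $s$ *useful* if $D\ge D_0+\log(N/s)$. Otherwise, $|T_s|\le32ds\,(D_0+1+\log(N/s))$. Summed over powers of two up to $S_N$, this bound is $O\big(S_N(1+\log(N/S_N))\big)=o(N)$. So the useful phases contain $\Omega(N)$ rounds.

*Step 4: attacking a useful phase.* Here $D\ge1$ and $h\ge4$. By (10), we can choose $E\subset T_s$ of size $sD$ on which $b_n>h-1\ge3h/4\ge3dD$. Let $P$ be the sharp rounds of rank in $(s,2s]$. They all precede $E$.

The set $T_s$ contains at most $2s$ sharp rounds. So some round counted in (10) is not sharp, which gives $h<1+\theta k_N$. For large $N$,
$$3dD+33dg\le\tfrac34(1+\theta k_N)+0.11\,\theta k_N\le\theta k_N .$$
Thus the strategy of Lemma A.1 respects the schedule. Since $D\ge h/(8d)$, it forces at least $sD/240\ge|T_s|/(15360\,d)$ predictions of $0$ in expectation.

*Step 5: combining the attacks.* The attack for $s$ starts at the sharp round of rank $s+1$. It ends before the sharp round of rank $4s+1$, if there is one. So attacks for which $\log_2s$ has the same parity occupy disjoint periods. One of the two parities yields $\Omega(N)$ predictions of $0$ in expectation.

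All attacks for horizon $N$ take place in $(\theta k_N/4,N]$. Choose horizons so sparse that these intervals are disjoint, and sample uniformly outside the attacks. The resulting process respects the schedule and satisfies (9). ∎

### A.3 Proof of Proposition 11

This is the standard argument with random labels on unvisited cells, as in Hanneke (2021). There is $\epsilon>0$ with $\bar d\{n:b_n>j\}>2\epsilon$ for all $j$. So we can choose $0=N_0<N_1<\cdots$ such that at least $\epsilon N_j$ rounds in $(N_{j-1},N_j]$ have $b_n>j$. In these rounds, sample uniformly from the slab $(2^{-j},2^{1-j})\times[0,1]^{d-1}$. The density is $2^j\le e^{b_n}$. In all other rounds, sample uniformly from the cube.

Cut slab $j$ into $2N_j$ cells of equal volume. Let $\eta$ equal an independent fair bit on each cell, and zero elsewhere. The Bayes predictor never errs. Each selected round lands in an unvisited cell with probability at least $1/2$, and the rule then errs with probability $1/2$. So the expected mistake rate at time $N_j$ is at least $\epsilon/4$. By the reverse Fatou lemma and Fubini's theorem, (1) fails for some realization of $\eta$. ∎

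### A.4 Proof of Proposition 12

Choose $\theta\in(0,1]$ and large horizons $N$ with $m_N\ge\theta k_N$, such that the episodes $(N,2N]$ are disjoint. Let $g=\lfloor\theta k_N/30\rfloor$ and $\eta\equiv1/2+\theta/(60\kappa)$. Then $30g\le k_N$ and $(\eta-1/2)k_{2N}\le g$.

Cut each episode into consecutive blocks of $30g$ rounds. Sample uniformly in the leftover rounds at its end and outside the episodes. For each block, draw a uniform center $z$ and a fair sign $\sigma$, and play
$$X_n=z+\sigma\tau_Nw_n\pmod 1.$$
Here the $w_n$ follow Example 9 in $(0,1)$, and $\tau_N>0$ is small. The offsets are independent of $z$, because $\eta$ is constant. So $X_n$ is uniform and independent of the history before its block. As $30g\le m_n$, the precision is zero.

Consider the blocks inside $(3N/2,2N]$. In all but $O(1)$ of them, $k_n$ varies by at most $g$. Let $j$ be the number of earlier rounds in the block of $n$. Each such block has at least $2g$ rounds with
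$$(k_n-j)\bmod30g\in[10g,13g].$$
This gives $\Omega(N)$ rounds. We show that each has $\hat Y_n=0$ with probability bounded below, which proves (9).

Let $r=g/(8N)$. By Markov's inequality, with probability at least $1/2$, at most $g$ of the first $N$ instances lie within $2r$ of the current center $z$. Given $z$ and these instances, the number of earlier centers of the episode within $r$ of $z$ is binomial. It has at least $N/(60g)\to\infty$ trials and success probability at least $r$. So it exceeds $k_{2N}/(30g)=O(1)$ with probability bounded below.

The distances from $z$ to the earlier centers are almost surely distinct from each other and from the distances to the first $N$ instances. Take $\tau_N$ small enough. Then on the two events above, except with probability $o(1)$, the neighbors of $X_n$ consist of:

- the $j$ earlier points of its own block;
- at most $g$ of the first $N$ instances;
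- some whole blocks;
- the nearest $v\in[9g,13g]$ points of one further block, which lies on one side of $X_n$.

The blocks involved are identified by the centers and the first $N$ instances. These are independent of the episode's signs and labels. So, with conditional probability at least $1/2-o(1)$, three things happen. The further block has at least $13g$ zeros. These zeros face $X_n$. And the number of ones in the current and whole blocks is at most half their size plus $2g$. The neighbors then include at most $(k_n-9g)/2+3g<k_n/2$ ones. ∎

## B Proofs for Section 1.2

*Proof of Corollary 8.* (a) If $b_n=o(k_n)$, then $S_N(\theta)=0$ for large $N$, so $\Lambda_N(\theta)=0$. Conversely, suppose that $b_N\ge\epsilon k_N$ infinitely often. For such $N$, all rounds in $(N,2N]$ are $\epsilon/(2\kappa)$-sharp at horizon $2N$. By (3), the leverage is at least $N-o(N)$. Apply Theorem 7(a).

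(b) Suppose that $H_N=o(N\sqrt{k_N}+k_N^2)$, and fix $\theta>0$. We have $S_N(\theta)\le H_N/(\theta k_N)$. If $H_N\le\theta^2k_N^2$, there are no leaders and $\Lambda_N(\theta)=0$. Along the other horizons, $H_N=o(N\sqrt{k_N})$.

A nonempty group $G$ has total precision at least $|G|(|G|-1)\ge(|G|-1)^2$. By the Cauchy–Schwarz inequality,
$$\Lambda_N(\theta)\le S_N(\theta)+\sqrt{S_N(\theta)H_N}\le\frac{H_N}{\theta k_N}+\frac{H_N}{\sqrt{\theta k_N}}=o(N).$$
So Theorem 6(a) applies.

Conversely, suppose that $H_N\ge6\delta(N\sqrt{k_N}+k_N^2)$ infinitely often, where $0<\delta\le1/2$. For a large such $N$, write $k=k_N$. Give precision $k$ to the first $s=\lceil\delta(k+N/\sqrt k)\rceil=o(N)$ rounds after $N$. Give precision $\delta\sqrt k$ to the rest of $(N,2N]$. This costs at most $3\delta(N\sqrt k+k^2)\le H_N/2$. Choose disjoint episodes so sparse that all earlier ones together cost at most $H_N/2$, and set $b_n=0$ elsewhere. This schedule meets the budget.

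With $\theta=\delta/\kappa$, the $s$ rounds are sharp at horizon $2N$, and at least $\delta N/\sqrt k$ of them are leaders. Each can lead $\lceil\delta\sqrt k\rceil$ of the remaining $N-s$ rounds. So $\Lambda_{2N}(\theta)\ge\delta^2N$, and Proposition 10 applies. ∎

**Proposition B.1** (Uniform domination as a special case). *The hypotheses of Theorems 2 and 5 of Bhattacharjee et al. (2025) imply those of Theorems 4 and 6(b), respectively, with $m_n=1$.*

*Proof.* Normalize the reference measure and let $b_n=\max\{0,\log f_n(X_n)\}$. Since $\nu\{f_n>1/\delta\}<\delta$, uniform domination gives
$$\Pr\big(b_n>\log(1/\delta)\mid\mathcal F_{n-1}\big)\le\varepsilon(\delta)\qquad\text{for }0<\delta<1.$$
So each $b_n$ is finite, and the precision is tight by Lemma 13. Regular sequences are steady, which settles their Theorem 5.

For their Theorem 2, confinement follows from (8). Let $\delta_n=\varepsilon^{-1}(n^{-1-c})$, a non-increasing sequence. Their convention $\varepsilon(\delta)\ge\delta$ gives $k_n=\omega(\log(1/\delta_n))=\omega(\log n)$. By the Borel–Cantelli lemma, $b_n\le\log(1/\delta_n)$ for all large $n$. Hence $\max_{n\le N}b_n=o(k_N)$, and $S_N(\theta)=0$ for all large $N$. ∎
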